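\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\fh}{\widehat f_n}
\newcommand{\Fh}{\widehat F_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Estimation of the Weighted Integrated Square Error of the Grenander Estimator by Its Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the error of the Grenander estimator can be read off its graph. For $n$ observations from an arbitrary nonincreasing density on $(0,\infty)$ we prove an exact distribution-free identity involving the jumps of the estimator. If $K_n$ is their number, it follows that with probability at least $1-\alpha$ both the weighted integrated square error and the squared Hellinger error are at most $(4.2K_n+2.7\ln(1/\alpha))/n$. Conversely, $EK_n/n$ is at most an absolute multiple of the Hellinger risk, for every density and every $n$. A weighted count of the jumps plays the same role for the weighted error, up to an additive term of order $(\ln n)/n$.
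\end{abstract}

\section{Introduction}

The maximum likelihood estimator of a nonincreasing density, found by Grenander (1956), is a histogram whose bins are selected by the sample. Its accuracy varies greatly from one density to another. The error at a point is of order $n^{-1/3}$ where the derivative is negative (Prakasa Rao (1969)) and of order $n^{-1/2}$ where the density is flat (Carolan and Dykstra (1999)). Birg\'e (1989) bounded the $L_1$ risk by a functional of the density which reflects such differences. These results describe the error through the unknown density, so they do not tell the statistician how accurate a given estimate is.

Let $X_1,\dots,X_n$ be i.i.d.\ with a nonincreasing density $f$ on $(0,\infty)$. Nothing else is assumed about $f$. Let $F$ be the distribution function, $F_n$ its empirical version, and $\Fh$ the least concave majorant of $F_n$ on $[0,\infty)$. The Grenander estimator $\fh$ is the left derivative of $\Fh$. It jumps at certain observations
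\[
t_1<t_2<\dots<t_{K_n}=X_{(n)},
\]
which we call the \emph{knots}. It is constant on each \emph{block} $B_j=(t_{j-1},t_j]$, where $t_0=0$.

Shashiashvili (2018) introduced the weighted integrated square error
\begin{equation}
L_n=\int_0^\infty(\fh(x)-f(x))^2\,x\,dx
\end{equation}
and proved, for densities on $[0,1]$, that $L_n\le2\sup|F_n-F|$. The right-hand side is not observable. It leads to the confidence bound $L_n\le\sqrt{2\ln(2/\alpha)/n}$, which is the same for all samples. This suggests a question. \emph{Is there a statistic which bounds the error with a prescribed probability under every $f$, and whose mean is, under every $f$, of the order of the actual risk?}

We show that the jumps of $\fh$ supply such statistics. Along with $L_n$ we use
\begin{equation}
D_n=\int_0^\infty\frac{(\fh-f)^2}{\max(\fh,f)}\,dx\qquad(0/0=0).
\end{equation}
Every nonincreasing density $g$ satisfies $xg(x)\le1$. From this and elementary inequalities we get
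\begin{equation}\label{eq:compare}
L_n\le D_n,\qquad \frac{D_n}4\le\int\Big(\sqrt{\fh}-\sqrt f\Big)^2dx\le D_n,\qquad \Big(\int|\fh-f|\,dx\Big)^2\le2D_n .
\end{equation}

Section \ref{sec:2} starts from the identity
\begin{equation}\label{eq:intro}
E\prod_{i:\ X_i\text{ is not a knot}}\Big(1+z\,\frac{\fh(X_i)}{f(X_i)}\Big)=(1+z)^{n-1},\qquad z>0,
\end{equation}
whose right-hand side does not depend on $f$. The main result (Theorem \ref{th:main}) states that, for all $f$ and $n$,
\[
P\Big(D_n\le\frac{4.2K_n+2.7\ln(1/\alpha)}n\Big)\ge1-\alpha,\qquad c\,EK_n\le n\,ED_n\le3EK_n-1,
\]
where $c>0$ is an absolute constant. Since $L_n$ may be much smaller than $D_n$, in Section \ref{sec:3} we replace $K_n$ by the weighted count
\begin{equation}
W_n=\sum_{j=1}^{K_n}t_j\,\fh(t_j)\le K_n .
\end{equation}
Theorem \ref{th:weighted} gives the confidence bound $L_n\le C(W_n+\ln(2n/\alpha))/n$. For fixed $f$ and $\alpha$ and all large $n$, the mean of this bound is at most an absolute multiple of $EL_n$.

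The closest earlier results concern isotonic regression with Gaussian errors of unit variance. If the fit has $\widehat k$ distinct values, Meyer and Woodroofe (2000) showed by Stein's formula that its mean square risk is at most $E\widehat k/n$. Bellec (2021) had the idea of building a confidence ball from $\widehat k$. His squared radius, obtained by a union bound over partitions, is of order $(\widehat k\ln(en/\widehat k)+\ln(n/\alpha))/n$. Shang (2026) gave an explicit order for the risk at every signal in that model. For densities, the number of jumps was studied by Sparre Andersen (1954) in the uniform case and by Groeneboom (2011) in the smooth strictly decreasing case. The latter paper also relates the limiting intensity of the jumps to the limiting mean square error. Confidence envelopes for monotone densities go back to Hengartner and Stark (1995).

In our bounds no logarithm multiplies the number of jumps, and they come with a converse at every density. We have not met \eqref{eq:intro} in the literature. It is similar in spirit to the identity of Efron (1965) between the number of vertices of a random convex hull and the mass outside it.

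\section{The statement and the proof of the auxiliary lemmas and of the main result}\label{sec:2}

Below, $c$, $C$ and $n_0$ are positive absolute constants, and $c$, $C$ may change from line to line. We put $b=\sup\{x:f(x)>0\}\le\infty$, and write $F(u,v]=F(v)-F(u)$ and similarly for other distribution functions.

We use three classical facts. The first is the formula
\begin{equation}\label{eq:minmax}
\fh(x)=\inf_{0\le u<x}\ \sup_{v\ge x}\frac{F_n(u,v]}{v-u}.
\end{equation}
The second is the theorem of Daniels (1945): the order statistics of $m$ independent uniform variables on $(0,1)$ satisfy
\begin{equation}\label{eq:daniels}
P\big(U_{(i)}>si/m\text{ for all }i\le m\big)=1-s,\qquad0\le s\le1 .
\end{equation}
For the third, let the sample come from a continuous distribution $G$, and let $I$ run through nested intervals of positive mass with a common endpoint. Then $F_n(I)/G(I)$ is a martingale with mean one as $I$ shrinks, and Doob's inequalities give
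\begin{equation}\label{eq:doob}
P\Big(\sup_I\frac{F_n(I)}{G(I)}>\lambda\Big)\le\frac1\lambda,\qquad
P\Big(\sup_{I\supset I_0}\Big|\frac{F_n(I)}{G(I)}-1\Big|>\eta\Big)\le\frac1{nG(I_0)\eta^2}.
\end{equation}

Let $r=\fh/f$ on $(0,X_{(n)}]$, and let $\mathcal N$ be the set of indices $i$ for which $X_i$ is not a knot. The first lemma is \eqref{eq:intro} with $z=s/(1-s)$.

\begin{lemma}\label{lem:identity}
For $0<s<1$,
\[
E\Big[(1-s)^{K_n-1}\prod_{i\in\mathcal N}\big(1-s+s\,r(X_i)\big)\Big]=1 .
\]
\end{lemma}

\begin{proof}
Put
\[
\mathcal X=\{0<x_1<\dots<x_n<b\},\qquad
\mathcal V=\{0<v_1<\dots<v_n<1:\ v_i>si/n\text{ for all }i\}.
\]
For $x\in\mathcal X$ let $H_x$ be the least concave nondecreasing function with $H_x(0)=0$ and $H_x(x_i)\ge i/n$ for all $i$. This is $\Fh$ for the ordered sample $x$. Define
\[
T_i(x)=(1-s)F(x_i)+sH_x(x_i),\qquad i=1,\dots,n .
\]
Clearly $T$ maps $\mathcal X$ into $\mathcal V$. We claim that it is a bijection.

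Fix $v\in\mathcal V$. Put $u_i=(v_i-si/n)/(1-s)>0$ and $A=\{i:u_i<1\}$, and note that $n\in A$. For $i\in A$ put $z_i=F^{-1}(u_i)\in(0,b)$. Let $H$ be the least concave nondecreasing function with $H(0)=0$ and $H(z_i)\ge i/n$ for $i\in A$. It is continuous and equals $1$ on $[z_n,\infty)$. Hence $\Phi=(1-s)F+sH$ is an increasing bijection of $(0,b)$ onto $(0,1)$.

Take $x_i=\Phi^{-1}(v_i)$. For $i\in A$ we have $\Phi(z_i)\ge v_i$, so $x_i\le z_i$ and $H_x(z_i)\ge i/n$. Thus $H_x\ge H$. Also $F(x_i)\le u_i$ for all $i$, which together with $\Phi(x_i)=v_i$ gives $H(x_i)\ge i/n$. Thus $H\ge H_x$, and therefore $T(x)=v$.

Suppose that also $T(x')=v$. Then $F(x_i')\le u_i$ for all $i$, with equality at the knots of $x'$. The inequalities give $H_{x'}\ge H$ as before. At a knot we have $x_i'=z_i$, so $H(x_i')\ge i/n=H_{x'}(x_i')$. By concavity and monotonicity, $H\ge H_{x'}$ everywhere. Hence $\Phi(x'_i)=v_i$ for all $i$, and $x'=x$.

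The map $T$ is locally Lipschitz, because $F$ is concave and $H_x(x_i)$ is a maximum of finitely many smooth functions of $x$. Outside a null set, the set of indices of the knots is locally constant. If $x_i$ is a knot, then $T_i=(1-s)F(x_i)+si/n$ depends on $x_i$ alone, with derivative $(1-s)f(x_i)$. Otherwise $T_i$ depends only on $x_i$ and the knots, and $\partial T_i/\partial x_i=(1-s)f(x_i)+sH_x'(x_i)$. When the knots are listed first, the Jacobian matrix is therefore triangular. The ordered sample has density $n!\prod f(x_i)$ on $\mathcal X$, so the change of variables formula gives
\[
E\Big[(1-s)^{K_n}\prod_{i\in\mathcal N}\big(1-s+s\,r(X_i)\big)\Big]=n!\int_{\mathcal X}\det T'(x)\,dx=n!\,\mathrm{vol}(\mathcal V).
\]
By \eqref{eq:daniels} the last quantity equals $1-s$.
\end{proof}

\begin{lemma}\label{lem:pathwise}
Let $0<s<1$ and $\beta=s-s^2/2$. With probability one,
\[
\sum_{i\in\mathcal N}\ln\big(1-s+s\,r(X_i)\big)\ge\beta nD_n-(s+\beta)K_n .
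\]
\end{lemma}

\begin{proof}
Put $\psi(y)=\min\{\ln(1-s+sy),\,s+\beta\}$. We first check that
\begin{equation}\label{eq:psi}
\psi(y)\ge s\Big(1-\frac1y\Big)+\beta\,\frac{(y-1)^2}{y\max(1,y)},\qquad y>0 .
\end{equation}
For $y\ge1$ put $w=1-1/y$. The right-hand side is $sw+\beta w^2\le s+\beta$, and it consists of the first two terms of the nonnegative series
\[
\ln(1-s+sy)=\sum_{j\ge1}\big(1-(1-s)^j\big)\frac{w^j}j .
\]
For $y<1$ put $w=1-y$. The right-hand side is then $-sw-s^2w^2/(2(1-w))$, which is at most $\ln(1-sw)=\psi(y)$.

Let $q_i$ be the smallest point with $\Fh(q_i)=i/n$. Then $q_i\le X_{(i)}$, and $(q_{i-1},q_i]$ lies in the same block as $X_{(i)}$. The function $\psi(r)$ is nondecreasing on each block, so
\[
\psi(r(X_{(i)}))\ge n\int_{q_{i-1}}^{q_i}\psi(r)\fh\,dx .
\]
We sum over $i$ and apply \eqref{eq:psi}:
\[
\frac1n\sum_{i=1}^n\psi(r(X_i))\ge s\big(1-F(X_{(n)})\big)+\beta\int_0^{X_{(n)}}\frac{(\fh-f)^2}{\max(\fh,f)}\,dx\ge\beta D_n .
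\]
The last step uses $s\ge\beta$ and the fact that $(X_{(n)},\infty)$ contributes $1-F(X_{(n)})$ to $D_n$. It remains to remove the $K_n$ terms belonging to the knots, each of which is at most $s+\beta$.
\end{proof}

These two lemmas will bound the error by the number of jumps. For the converse, let $\kappa_n(x)$, $0<x<b$, be the probability that $x$ is a knot of the sample $x,X_2,\dots,X_n$. For measurable $\varphi\ge0$ we have
\begin{equation}\label{eq:campbell}
E\sum_{j=1}^{K_n}\varphi(t_j)=n\int_0^b\varphi\,\kappa_nf\,dx .
\end{equation}

\begin{lemma}\label{lem:knot}
Let $0<h\le x<b$. Let $M$ and $N$ be the numbers of points of the sample $x,X_2,\dots,X_n$ in $(x-h,x]$ and in $(x,x+h]$. Then
\[
P(x\text{ is a knot}\mid M,N)\le30\,\Big(\frac{M-N}M\Big)^2 .
\]
\end{lemma}

\begin{proof}
If $x$ is a knot, then $F_n(x-u,x]/u>F_n(x,x+v]/v$ for all $u,v\in(0,h]$. Hence $M>N$, and both of the following events occur:
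\begin{align*}
E_1&=\{nF_n(x,x+v]<Mv/h\text{ for all }0<v\le h\},\\
E_2&=\{nF_n(x-u,x]>Nu/h\text{ for all }0<u\le h\}.
\end{align*}
Given $M$ and $N$, these events are independent. Both are preserved when the random points move to the right inside their windows. A nonincreasing density on an interval is stochastically smaller than the uniform one, so we may suppose that these points are uniform in each window. Then $P(E_1)=(M-N)/M$ by \eqref{eq:daniels}.

We must show that $P(E_2)\le30(M-N)/M$, and may assume $N<M<2N$. Cut the left window into $N$ equal cells, numbered from the right, and let $\nu_1,\dots,\nu_N$ count the $M-1$ random points in them. Then $P(E_2)$ is at most
\[
q=P(\nu_1+\dots+\nu_i\ge i\text{ for all }i\le N).
\]
We use the cyclic shift argument of Dvoretzky and Motzkin (1947). Throw $M+1$ balls uniformly into $N+1$ cells, with counts $\nu_0',\dots,\nu_N'$, and let $E'$ be the event that all partial sums of the integers $\nu_i'-1$ are positive. These integers add up to $M-N$. Call a starting position good if the corresponding cyclic shift has all its partial sums positive. The terms from one good position up to the next add up to at least $1$, so there are at most $M-N$ good positions. Hence $P(E')\le(M-N)/(N+1)$. On the other hand,
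\[
P(E')\ge q\,P(\nu_0'=2)=q\,\frac{(M+1)M}{2(N+1)^2}\Big(1+\frac1N\Big)^{-(M-1)}\ge\frac q{2e^2}.
\]
Thus $q\le4e^2(M-N)/M$, and $4e^2<30$.
\end{proof}

Next we define a local scale by balancing the variation of $f$ against the noise, in the spirit of Cator (2011). Fix $x\in(0,b)$ and write $a=f(x)$. To each $\eps>0$ attach the length
\begin{equation}\label{eq:h}
h=\frac{128}{na\eps^2}.
\end{equation}
Call $\eps$ \emph{admissible} if $h\le x$ and $|f-a|\le\eps a$ on $(x-h,x+h)$. The admissible numbers form a closed half-line $[\eps^*,\infty)$ with $\eps^*>0$. Put $\eps_n(x)=\min(\eps^*,1/8)$.

\begin{lemma}\label{lem:local}
For all $x\in(0,b)$ we have $\kappa_n(x)\le C\eps_n^2(x)$. If $n\ge n_0$, then also
\begin{equation}\label{eq:anti}
P\Big(|\fh(x)-f(x)|\ge\tfrac12\eps_n(x)f(x)\Big)\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Write $\eps=\eps_n(x)$, let $h$ be given by \eqref{eq:h}, and put $m=nah=128/\eps^2$.

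The first assertion is trivial if $\eps=1/8$. Otherwise $\eps$ is admissible, and the counts in Lemma \ref{lem:knot} satisfy
\[
EM\ge m,\quad\operatorname{Var}M\le EM,\quad0\le E(M-N)\le1+2\eps m,\quad\operatorname{Var}(M-N)\le3m .
\]
Chebyshev's inequality gives $P(M<m/2)\le4/m$. Therefore
\[
\kappa_n(x)\le\frac4m+\frac{120}{m^2}\big((1+2\eps m)^2+3m\big)\le C\eps^2 .
\]

We turn to \eqref{eq:anti}. No $\eps'<\eps$ is admissible. Letting $\eps'\uparrow\eps$, we find that either $f\ge(1+\eps)a$ on the possibly empty interval $(0,x-h)$, or $f\le(1-\eps)a$ on $(x+h,\infty)$. If the second alternative fails, then $f\ge(1-\eps)a$ on $(0,x+h)$. So one of the following three cases occurs.

\emph{Case 1: $f\ge(1+\eps)a$ on $(0,x-h)$ and $f\ge(1-\eps)a$ on $(0,x+h)$.} Form a density $g$, not necessarily monotone, by adding $2\eps a$ to $f$ on $(\max(x-h,0),\,x+h/2]$ and subtracting a constant on $(x+h/2,x+h)$. This constant is at most $6\eps a$, so $g\ge0$, and
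\begin{equation}\label{eq:chi}
\int_0^b\frac{(g-f)^2}f\,dx\le\frac{24\eps^2ah}{1-\eps}\le\frac Cn .
\end{equation}
We have $g\ge(1+\eps)a$ almost everywhere on $(0,x+h/2]$. Take $v=x+h/2$ in \eqref{eq:minmax}, and $I_0=(x,x+h/2]$, $\eta=\eps/4$ in \eqref{eq:doob}. For a sample from $g$ we obtain, with probability at least $3/4$,
\[
\fh(x)\ge(1-\eps/4)(1+\eps)a\ge(1+\eps/2)a .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:chi}, every event $A$ satisfies $P_g(A)^2\le(1+C/n)^nP_f(A)$. This gives \eqref{eq:anti}.

\emph{Case 2: $\eps$ is admissible and $f\le(1-\eps)a$ on $(x+h,\infty)$.} Form $g$ by subtracting $2\eps a$ on $(x-h/2,x+h)$ and adding $6\eps a$ on $(x-h,x-h/2]$. Then \eqref{eq:chi} holds, and $g\le(1-\eps)a$ almost everywhere on $(x-h/2,\infty)$. The interval $I_0=(x-h/2,x]$ has $g$-mass at least $ah/4$. Take $u=x-h/2$ in \eqref{eq:minmax} and $\eta=\eps/4$ in \eqref{eq:doob}. Under $g$ we get $\fh(x)\le(1-\eps/2)a$ with probability at least $1/2$, and we conclude as in Case 1.

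\emph{Case 3: $\eps=1/8$ and $f\le7a/8$ on $(x+h,\infty)$.} Here $F(x,x+h]\le8192/n\le1/32$ for $n\ge n_0$. So with probability at least $c$ no observation falls in $(x,x+h]$. Conditionally on this, the sample is i.i.d.\ with a density bounded by $28a/31$ on $(x,\infty)$. Letting $u\uparrow x$ in \eqref{eq:minmax}, we have almost surely $\fh(x)\le\sup_{v>x}F_n(x,v]/(v-x)$. By the first inequality in \eqref{eq:doob}, $\fh(x)\le15a/16$ with conditional probability at least $1-\frac{28}{31}\cdot\frac{16}{15}>0$.
\end{proof}

\begin{thm}[Main result]\label{th:main}
For every nonincreasing density $f$ on $(0,\infty)$, every $n\ge1$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:conf}
P\Big(L_n\le D_n\le\frac{4.2K_n+2.7\ln(1/\alpha)}n\Big)\ge1-\alpha .
\end{equation}
Moreover, with an absolute constant $c>0$,
\begin{equation}\label{eq:two}
c\,EK_n\le n\,ED_n\le3EK_n-1 .
\end{equation}
\end{thm}

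\begin{proof}
Lemmas \ref{lem:identity} and \ref{lem:pathwise} give
\begin{equation}\label{eq:mgf}
E\exp\big\{\beta nD_n-\big(s+\beta-\ln(1-s)\big)K_n\big\}\le1-s .
\end{equation}
For $s=1/2$ we have $\beta=3/8$ and $7/8+\ln2<4.2\beta$. Hence $E\exp\{\frac38(nD_n-4.2K_n)\}\le1$, and \eqref{eq:conf} follows from Markov's inequality and \eqref{eq:compare}. To get the upper bound in \eqref{eq:two}, apply Jensen's inequality to \eqref{eq:mgf}, take logarithms, divide by $s$ and let $s\downarrow0$.

On the event in \eqref{eq:anti}, the integrand of $D_n$ at $x$ is at least $\eps_n^2(x)f(x)/5$. For $n\ge n_0$, Lemma \ref{lem:local} and \eqref{eq:campbell} thus give
\begin{equation}\label{eq:chain}
EK_n\le Cn\int_0^b\eps_n^2f\,dx,\qquad\int_0^b\eps_n^2f\,dx\le C\,ED_n .
\end{equation}
For $n<n_0$ we have $K_n<n_0$ and $nED_n\ge nE(1-F(X_{(n)}))=n/(n+1)\ge1/2$. This proves the lower bound in \eqref{eq:two}.
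\end{proof}

We note some implications. By \eqref{eq:compare}, the bound \eqref{eq:conf} gives confidence balls around $\fh$ in the weighted, Hellinger and $L_1$ distances at once. Their coverage holds over all nonincreasing densities. By \eqref{eq:two} and $K_n\ge1$, the expected squared radius of the Hellinger ball is at most $C\ln(e/\alpha)$ times the Hellinger risk at the true $f$.

Next, \eqref{eq:two} and \eqref{eq:chain} determine the order of that risk for every $f$ and $n$:
\begin{equation}
c\int_0^b\eps_n^2f\,dx\le E\int\Big(\sqrt{\fh}-\sqrt f\Big)^2dx\le C\int_0^b\eps_n^2f\,dx .
\end{equation}
(For $n<n_0$ all three terms lie between positive constants, since $\eps_n^2\ge\min(1/64,128/n)$.) If $\sup_xxf(x)$ is small enough, depending on $n$, then $\eps_n\equiv1/8$ and the risk is at least $c$. So the Hellinger risk does not tend to zero uniformly in $f$, and a useful radius has to depend on the data.

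Further, suppose that $f$ is constant on each of $k$ intervals covering its support. A knot in one of these intervals is also a knot of the subsample in that interval, with the origin moved to its left end. A uniform sample of size $m$ has on average $\sum_{i\le m}1/i\le\ln(1+2m)$ knots (Sparre Andersen (1954)). By concavity of the logarithm and \eqref{eq:two},
\begin{equation}
EL_n\le ED_n\le\frac{3k}n\ln\Big(1+\frac{2n}k\Big).
\end{equation}
The corresponding Hellinger bound of Baraud and Birg\'e (2016) for $\rho$-estimators contains the third power of the logarithm.

Finally, Lemma \ref{lem:identity} is modelled on the Gaussian change of variables formula (see Ramer (1974)), and that formula removes the logarithms from Bellec's radius. Let $Y=\mu+\xi$ with $\mu\in\mathbb R^n$ nondecreasing and $\xi\sim N(0,I)$. Let $\widehat\mu$ be the projection of $Y$ on the nondecreasing sequences, and put $\Delta=\widehat\mu-\mu$. The map $\xi\mapsto\xi-\Delta/2$ is the identity minus a contraction, hence a Lipschitz bijection. The derivative of $\widehat\mu$ is almost everywhere an orthogonal projection of rank $\widehat k$, so the Jacobian is $2^{-\widehat k}$. Therefore
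\[
E\big[2^{-\widehat k}\exp\big(\langle\xi,\Delta\rangle/2-|\Delta|^2/8\big)\big]=1 .
\]
Since $\langle\xi,\Delta\rangle\ge|\Delta|^2$, we get $|\Delta|^2\le2\widehat k+3\ln(1/\alpha)$ with probability at least $1-\alpha$.

\section{The statement and the proof of the refined bound for the weighted error}\label{sec:3}

To pass from $K_n$ to $W_n$, we apply Theorem \ref{th:main} to all runs of consecutive blocks at once.

\begin{lemma}\label{lem:runs}
Let $\tau\ge1$ be an integer. There is an event $\Omega_\tau$ of probability at least $1-9n^2e^{-\tau}$ on which $n(1-F(X_{(n)}))\le4\tau$ and, for all $0\le p<q\le K_n$,
\begin{gather}
n\int_{t_p}^{t_q}\Big(\sqrt{\fh}-\sqrt f\Big)^2dx\le9(q-p)+14\tau,\label{eq:run}\\
\frac14\le\frac{F(t_p,t_q]}{\Fh(t_p,t_q]}\le4\qquad\text{if }q-p\ge4\tau.\label{eq:ratio}
\end{gather}
\end{lemma}

\begin{proof}
Put $X_{(0)}=0$, $X_{(n+1)}=\infty$ and $U_i=F(X_{(i)})$. By Chernoff's bound, the tail beyond $m$ of a binomial variable with mean $\mu$, on either side, is at most $\exp\{-(\sqrt m-\sqrt\mu)^2\}$. Since $U_l-U_i$ is distributed as $U_{l-i}$, each of the inequalities
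\begin{equation}\label{eq:spacing}
\big|\sqrt{n(U_l-U_i)}-\sqrt{l-i}\,\big|\le\sqrt\tau,\qquad0\le i<l\le n+1,
\end{equation}
fails with probability at most $2e^{-\tau}$.

Now fix $0\le i<l\le n$, and put $m=l-i$ and $\rho=U_{l+1}-U_i$. Given $X_{(i)}$ and $X_{(l+1)}$, the $m$ observations between them form a sample from the nonincreasing density $f/\rho$ on that interval. Move the origin to $X_{(i)}$ and apply \eqref{eq:conf} to this sample with $\alpha=e^{-\tau}$. Let $\Omega_\tau$ be the event that all these bounds and all the inequalities \eqref{eq:spacing} hold. Its complement has probability at most $3\binom{n+2}2e^{-\tau}\le9n^2e^{-\tau}$.

The bound on $1-F(X_{(n)})$ and \eqref{eq:ratio} follow from \eqref{eq:spacing}. If $X_{(i)}=t_p$ and $X_{(l)}=t_q$, the Grenander estimator of the subsample equals $n\fh/m$ on $(t_p,t_q]$ and has $q-p$ knots. With the norm of $L_2(t_p,t_q)$ we thus have on $\Omega_\tau$
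\begin{gather*}
\Big\|\sqrt{n\fh}-\sqrt{mf/\rho}\,\Big\|^2\le4.2(q-p)+2.7\tau,\\
\big\|\sqrt{mf/\rho}-\sqrt{nf}\,\big\|\le|\sqrt m-\sqrt{n\rho}\,|\le2\sqrt\tau .
\end{gather*}
The triangle inequality gives \eqref{eq:run}.
\end{proof}

\begin{lemma}\label{lem:weights}
Put $W_n^*=\sum_{j=1}^{K_n}t_jf(t_j)$. On $\Omega_\tau$,
\[
W_n\le4W_n^*+20\tau,\qquad W_n^*\le4W_n+20\tau,\qquad nL_n\le C(W_n+\tau).
\]
\end{lemma}

\begin{proof}
Let $g_1,g_2$ be $f,\fh$ in either order. For $j>4\tau$ put $u=t_{j-4\tau}$ and $v=t_j$. By monotonicity and \eqref{eq:ratio},
\[
vg_1(v)\le\frac v{v-u}\int_u^vg_1\,dx\le4\Big(1+\frac u{v-u}\Big)\int_u^vg_2\,dx\le4\int_u^vg_2\,dx+4ug_2(u).
\]
Sum over $j$. Each block lies in at most $4\tau$ of the intervals $(u,v]$, and each term $t_jg_1(t_j)$ with $j\le4\tau$ is at most $1$. This proves the first two inequalities.

Put $\varphi(x)=x\max(f(x),\fh(x))$ with $\varphi(0)=0$, and $w_j=\sup_{B_j}\varphi$ with $w_0=0$. Monotonicity gives $\varphi(x')-\varphi(x)\le\int_x^{x'}(f+\fh)$ for $x<x'$. Hence $w_j\le\varphi(t_{j-1})+\int_{B_j}(f+\fh)$, and so
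\begin{equation}\label{eq:variation}
\sum_j(w_j-w_{j-1})_+\le2,\qquad\sum_jw_j\le W_n+W_n^*+2 .
\end{equation}
For $\theta>0$, the set $\{j:w_j>\theta\}$ splits into runs of consecutive indices. Their number is $R(\theta)=\#\{j:w_{j-1}\le\theta<w_j\}$, and $\int_0^\infty R(\theta)\,d\theta\le2$ by \eqref{eq:variation}. Apply \eqref{eq:run} to each run and integrate over $\theta$:
\[
n\sum_jw_j\int_{B_j}\Big(\sqrt{\fh}-\sqrt f\Big)^2dx\le9\sum_jw_j+28\tau .
\]
On $B_j$ we have $x(\fh-f)^2\le4w_j\big(\sqrt{\fh}-\sqrt f\big)^2$. The half-line $(X_{(n)},\infty)$ contributes at most $1-F(X_{(n)})\le4\tau/n$ to $L_n$. The third inequality now follows from \eqref{eq:variation} and the second one.
\end{proof}

We shall take $\tau$ of order $\ln n$. The next lemma shows that a term of this order is present in the risk at every fixed density.

\begin{lemma}\label{lem:log}
For $n\ge n_0$ we have $EW_n^*\le Cn\,EL_n$. Moreover, for every $f$,
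\[
\liminf_{n\to\infty}\frac{n\,EL_n}{\ln n}\ge c .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:anti}, for $n\ge n_0$,
\begin{equation}\label{eq:Llower}
EL_n\ge c\int_0^bxf^2(x)\,\eps_n^2(x)\,dx .
\end{equation}
The first assertion follows from this, from \eqref{eq:campbell} and from $\kappa_n\le C\eps_n^2$.

For each integer $k$ such that the interval $\{2^k<f\le2^{k+1}\}$ has positive length, let $z_k$ be its right endpoint. Since $\int f=1$, we have $\sum2^kz_k\ge1/2$. Keep finitely many $k$ with $\sum2^kz_k\ge1/4$. Choose $0<\delta<\min z_k/2$ so small that the intervals $(z_k-\delta,z_k+\delta)$ are disjoint.

Fix one of these $k$. The function $\max(f,2^{k-1})$ takes different values at $z_k-\delta/2$ and $z_k+\delta/2$. Cut the interval between these points into $\lceil n^{1/4}\rceil$ parts of equal length $\ell$. One of the parts, say $[u,u+\ell]$, satisfies
\[
f(u)>2^{k-1},\qquad f(u)-f(u+\ell)\ge\gamma\ell,
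\]
with $\gamma>0$ independent of $n$. For $x\in(u-\delta/2,u-\ell)$, let $\eps$ correspond by \eqref{eq:h} to $h=3(u-x)$. Then $u+\ell<x+h$, and $\eps=O(n^{-3/8})=o(\ell)$ uniformly in $x$. So for large $n$ this $\eps$ is less than $1/8$ and is not admissible. Consequently $nf(x)\eps_n^2(x)\ge128/(3(u-x))$. As $xf(x)\ge2^kz_k/4$, we get
\[
n\int_{u-\delta/2}^{u-\ell}xf^2\eps_n^2\,dx\ge10\cdot2^kz_k\,\ln\frac{n^{1/4}}2 .
\]
Sum over $k$ and use \eqref{eq:Llower}.
\end{proof}

\begin{thm}\label{th:weighted}
There is an absolute constant $C$ such that, for every nonincreasing density $f$ on $(0,\infty)$, every $n\ge1$ and every $\alpha\in(0,1)$,
\begin{gather}
P\Big(L_n\le C\,\frac{W_n+\ln(2n/\alpha)}n\Big)\ge1-\alpha,\label{eq:wconf}\\
n\,EL_n\le C\big(EW_n+\ln(2n)\big),\qquad EW_n\le C\big(n\,EL_n+\ln(2n)\big).\label{eq:wtwo}
\end{gather}
For each $f$ there is also an $n_1(f)$ such that
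\begin{equation}\label{eq:wfixed}
EW_n+\ln(2n)\le Cn\,EL_n\qquad\text{for all }n\ge n_1(f).
\end{equation}
\end{thm}

\begin{proof}
Lemmas \ref{lem:runs} and \ref{lem:weights} with $\tau=\lceil\ln(9n^2/\alpha)\rceil$ give \eqref{eq:wconf}. Next take $\tau=\lceil\ln(9n^3)\rceil$. The complement of $\Omega_\tau$ has probability at most $1/n$, and always $nL_n\le2n$ and $W_n\le n$. So Lemma \ref{lem:weights} gives the first inequality in \eqref{eq:wtwo}, and also $EW_n\le4EW_n^*+20\tau+1$. For $n\ge n_0$ the second inequality in \eqref{eq:wtwo} now follows from Lemma \ref{lem:log}, and for $n<n_0$ it is trivial. Together with the second assertion of Lemma \ref{lem:log}, it yields \eqref{eq:wfixed}.
\end{proof}

Thus, for fixed $\alpha$, the mean of the bound in \eqref{eq:wconf} is of order $EL_n+\ln(2n)/n$ uniformly in $f$, and of order $EL_n$ at each fixed $f$. For densities on $[0,1]$, Shashiashvili's inequality $EL_n\le\sqrt{2\pi/n}$ shows that this mean is never of larger order than the Kolmogorov--Smirnov bound. For a step density it is of order $(\ln n)/n$.

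The converse inequalities in both theorems are statements about means, and we do not claim a lower confidence bound for the error. The constants $c$ and $C$ that the proofs produce are far too crude for numerical work, for which \eqref{eq:conf} is the bound to use.

\end{document}
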